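# Optimal Separation of Memory Groups in Factor Models with Long Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** The common factors of a large panel often differ in persistence, and one wants to see each trend or cycle on its own. For fractionally integrated factors, Ammon, Hartl and Tschernig (2026) bound the error of the leading principal components by the size of the next factor. That bound does not vanish and may diverge. We show that it is sharp for principal components, but that a data-driven rotation reduces the error by a factor of order at least $\min\{N,T\}^{1/2}$, under weaker assumptions. The rotated estimator attains the minimax rate for all relative sizes of $N$ and $T$, without knowledge of the memory parameters or group sizes. The rate has three regimes. In particular, nonstationary factors are separated from stationary ones with error $N^{-1/2}+T^{-1/2}$ instead of order one. For $T=O(N^2)$, a single group can be recovered with vanishing relative error if and only if its memory is at most $1/2$ or lies within $1/2$ of the largest memory.

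**Keywords.** Factor analysis, long memory, minimax rate, source separation

**JEL-Classification.** C13, C32, C38

## 1 Introduction

Trends, cycles and short-lived shocks that many series share can be modeled as common factors with different memory. Interest then lies in one component at a time, such as a warming trend net of regional fluctuations, or potential output net of the business cycle. Estimating the whole factor space does not deliver this, because it determines the factors only up to an unknown mixture.

Ammon, Hartl and Tschernig (2026), henceforth AHT, study the model
$$y_t=\Lambda^{(1)}x_t^{(1)}+\dots+\Lambda^{(q)}x_t^{(q)}+u_t,\qquad t=1,\dots,T,$$
where $y_t$ has $N$ coordinates and the independent factors form groups with memory $d^{(1)}>\dots>d^{(q)}$. A factor with memory $d$ has size $\sigma_T(d)$, which is of order $1$, $\sqrt{\log T}$ or $T^{d-1/2}$ when $d$ is below, at or above $1/2$.

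Their main result, Theorem 3.1, concerns principal components analysis (PCA) under $N/T\to0$. It gives the rate $N^{-1/2}$ for the full factor vector. For the first $j$ nonstationary groups, the error bound is $\sigma_T(d^{(j+1)})$, so an estimated trend is accurate only relative to its own magnitude. Stationary groups are not separated from one another, and the group sizes must be known.

We improve this theorem in four respects.

First, we rotate the principal components so that the error for the first $j$ groups becomes
$$N^{-1/2}+T^{-1/2}\sigma_T(d^{(j+1)})$$
whenever $N\ge\sqrt T$ or $d^{(j+1)}\le1/2$. The factor $T^{-1/2}$ is gained however small the memory gap is, and stationary groups are covered. Unrotated PCA does not achieve this.

Second, we find the minimax rate for all $N$ and $T$. In narrow panels, idiosyncratic errors can conceal the mixing of two trends at high frequencies, which creates two further regimes. The same estimator is optimal in all three, with no logarithmic loss.

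Third, we need less information and weaker assumptions. The group sizes are estimated consistently, a problem AHT leave open. We drop the condition $N/T\to0$, the lower bound on the idiosyncratic eigenvalues, moments beyond the fourth, and the exclusion of $d=1/2$.

Fourth, for $T=O(N^2)$ we estimate single groups and characterize exactly when this can be done consistently.

Section 2 presents the model and the estimator, and Section 3 the results. Section 4 evaluates the rates in the simulation design of AHT, and Section 5 concludes. All proofs are in the appendices.

## 2 The factor model and the estimator

Put $n=\min\{N,T\}$ and $d_+=\max\{d,0\}$. The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. Eigenvalues $\kappa_i(\cdot)$ and singular values $\mathrm{sv}_i(\cdot)$ are in decreasing order. As in AHT, $O_e(a)$ denotes exact order $a$ in probability. A random matrix is *well conditioned* if all its singular values are $O_e(1)$. Constants $c,C>0$ do not depend on $N$, $T$ or the scale $h$. We set
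$$\sigma_T(d)^2=\sum_{\ell=1}^T\ell^{2d-2}.$$
For a power series or Fourier series $f(z)=\sum_m c_m(f)z^m$, let $\mathcal T(f)=(c_{t-t'}(f))_{t,t'\le T}$. The truncated fractional difference is $\Delta^d=\mathcal T((1-z)^d)$.

### 2.1 Factors and memory groups

With time along the rows, the model is
$$Y=X\Lambda^\top+U,\qquad x_i=\mathcal T(\psi_i)\Delta^{-d_i}\eta_i,\quad i=1,\dots,s.$$
Here $x_i$ is the $i$th column of $X$ and $\eta_i=(\eta_{i,1},\dots,\eta_{i,T})^\top$. This is the type-II specification of AHT.

We order $d_1\ge\dots\ge d_s$. Group $j$ contains the $s_j$ factors with memory $d^{(j)}$, and $r_j=s_1+\dots+s_j$. The matrices $X^{(j)}$ and $X^{(1:j)}$ hold group $j$ and the first $j$ groups. Their rows are $x_t^{(j)\top}$ and $x_t^{(1:j)\top}$. Loadings are partitioned in the same way.

### 2.2 Relation to existing results

**Principal components.** Bai and Ng (2002) and Bai (2003, 2004) treat stationary and $I(1)$ factors. AHT allow heterogeneous fractional memory and are the closest work. Wen and Hurvich (2026) estimate the common component of a generalized dynamic factor model with stationary long memory. These papers give no minimax rates for the separation of groups.

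**Fractional cointegration.** Chen and Hurvich (2006) and Zhang, Robinson and Yao (2019) estimate cointegration subspaces by eigenanalysis, at rates governed by memory gaps. Our targets are the factor paths, and we exploit the independence of the factors, which AHT also assume. Step 4 below follows the generalized least squares approach of Robinson and Hualde (2003) and Hualde and Robinson (2007), where the gap $1/2$ divides strong from weak cointegration.

**Source separation and wavelet eigenanalysis.** Unmixing by joint diagonalization of two second-moment matrices goes back at least to Tong, Liu, Soon and Huang (1991). Abry, Didier and Li (2019) use wavelet variance matrices at two fixed scales. For a noiseless square mixture of independent Gaussian fractional processes, they obtain a root-$T$ consistent demixing matrix, provided the scales satisfy an eigenvalue separation condition. Abry, Boniece, Didier and Wendt (2023) estimate scaling exponents and the latent dimension from wavelet eigenvalues under high-dimensional noise.

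Steps 2 and 3 build on these ideas. In a factor model, however, fixed scales leave a bias of order up to $1/N$, which is multiplied by a diverging factor. We therefore remove the groups one at a time, each at its own data-driven scale. To our knowledge, the resulting rates and the matching lower bounds are new.

### 2.3 Assumptions

**Assumption 1 (Factors).** The number $s$, the parameters $d_i>-1/2$, the filters $\psi_i$ and the law of the innovations are fixed.

1. $\sum_{\ell\ge0}(1+\ell)|c_\ell(\psi_i)|<\infty$ and $\psi_i(1)\ne0$.
2. Each $(\eta_{i,t})_t$ is a fourth-order stationary white noise with mean zero, variance $\tau_i^2>0$ and a bounded fourth-order cumulant spectral density.
3. Any two of the processes $(\eta_{1,t})_t,\dots,(\eta_{s,t})_t,(u_t)_t$ are independent.

**Assumption 2 (Loadings).** $\Lambda$ is nonrandom, and the eigenvalues of $\Lambda^\top\Lambda/N$ lie in $[c,C]$.

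**Assumption 3 (Idiosyncratic errors).** $U$ has mean zero. The covariance matrix of each row and of each column of $U$ has spectral norm at most $C$. Moreover, $\|U\|^2=O_p(N+T)$.

The loadings and the law of $U$ may change with $(N,T)$.

Assumptions 1–3 follow from Assumptions 1–5 of AHT, with their independence condition read, as in their proofs, as independence of processes. In particular, their Assumptions 3(iv), 3(iii) and 3(v) give our three bounds on $U$. We do not require stationary errors.

### 2.4 Rotated principal components

For integers $p,h\ge1$ and a matrix $Z$ with $T$ rows, define
$$f_h(z)=\frac{(1-z^h)^{p+1}}{\sqrt h\,(1-z)},\qquad F_h=\mathcal T(f_h),$$
$$S_Z(h)=T^{-1}Z^\top F_h^\top F_hZ,\qquad M_Z(h)=S_Z(2h)S_Z(h)^{-1}.$$
The filter retains periods of order $h$. A filtered factor has variance of order $h^{2d_i}$, so doubling a large scale multiplies that variance by about $4^{d_i}$. The matrix $M_Z(h)$ is similar to a symmetric matrix and has real eigenvalues.

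The scale is chosen by means of
$$\phi(h;\alpha,\beta)=T^{-1/2}h^{1/2+\alpha-\beta}+\nu(h)h^{-2\beta},\qquad \nu(h)=\min\{1,h/n\}.$$
The first term measures sampling error and the second the bias caused by $U$.

**Step 1 (Principal components).** Let $\hat\kappa_i=\kappa_i(Y^\top Y/(NT))$ and $\hat s=\#\{i:\hat\kappa_i>n^{-1/2}\}$. This is the Bai–Ng choice with penalty $n^{-1/2}$. Let $\hat V$ hold the $\hat s$ leading orthonormal eigenvectors, and set
$$\hat X=N^{-1/2}Y\hat V,\qquad p=3+\Big\lfloor\frac{\log(1+\hat\kappa_1)}{2\log T}\Big\rfloor.$$

**Step 2 (Groups and memory).** Put $h_0=\lceil n^{1/3}\rceil$. End a group at index $i<\hat s$ if
$$\kappa_i(S_{\hat X}(h_0))>\kappa_{i+1}(S_{\hat X}(h_0))\log n.$$
This defines $\hat q$, $\hat s_j$ and $\hat r_j$. Estimate $d^{(j)}_+$ by
$$\hat d^{(j)}=\big\lfloor\log\{1+\kappa_{\hat r_j}(S_{\hat X}(\lceil\sqrt T\rceil))\}\big\rfloor\big/\log T.$$

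**Step 3 (Removing one group at a time).** Start from $\tilde X^{(1:\hat q)}=\hat X$. For $k=\hat q,\dots,2$, put $Z=\tilde X^{(1:k)}$ and proceed as follows.

- Let $\hat h$ be the smallest minimizer of $\phi(h;\hat d^{(1)},\hat d^{(k)})$ over $h\in\{1,\dots,T\}$.
- Compute $\bar M=M_Z(\lceil\log n\rceil)$ and $\hat\lambda=\kappa_{\hat r_{k-1}}(\bar M)-\kappa_{\hat r_{k-1}+1}(\bar M)$.
- Take the first $h$ among $\hat h,2\hat h,4\hat h,\dots$ for which $M_Z(h)-\bar M$ has spectral radius at most $\hat\lambda/4$.
- Choose an orthogonal matrix $[W,W_\perp]$ such that $W_\perp$ spans the right eigenvectors of $M_Z(h)$ for its $\hat s_k$ smallest eigenvalues. Set $\tilde X^{(1:k-1)}=ZW$.

**Step 4 (Single groups).** Take $Z,W,W_\perp$ from round $k$. Let $\hat B$ be the least-squares coefficient of $\Delta^{\hat d^{(k)}}ZW_\perp$ on $\Delta^{\hat d^{(k)}}ZW$, and set $\tilde X^{(k)}=ZW_\perp-ZW\hat B$.

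If a required inverse does not exist, or the search in Step 3 passes $T$, the affected estimates are set to zero. The proofs show that these events have vanishing probability.

## 3 Asymptotic theory for the separation of groups

Theorem 3.1 gives the rates of the rotated estimator. Proposition 3.2 shows that unrotated PCA misses them, and Theorem 3.3 that no estimator does better. Section 3.2 turns to single groups. All limits are for $N,T\to\infty$, with no relation between the two unless one is stated.

### 3.1 Cumulative groups

For $k\ge2$ and $j<q$, put
$$\phi_k(h)=\phi(h;d^{(1)}_+,d^{(k)}_+),\qquad \epsilon_k=\min_{h\in\{1,\dots,T\}}\phi_k(h),\qquad \rho_j=N^{-1/2}+\epsilon_{j+1}\sigma_T(d^{(j+1)}).$$
Write $d=d^{(j+1)}$ and $\bar d=d^{(1)}+d$. Lemma B.5 shows that
$$\rho_j\asymp N^{-1/2}+\sigma_T(d)\times\begin{cases}T^{-1/2},& d\le\frac12\ \text{ or }\ N\ge T^{1/2},\\[2pt] N^{-1}(N^2/T)^{(2d-1)/(2\bar d-1)},& d>\frac12,\ \ T^{1/(2\bar d+1)}\le N\le T^{1/2},\\[2pt] T^{-2d/(2\bar d+1)},& d>\frac12,\ \ N\le T^{1/(2\bar d+1)}.\end{cases}\tag{1}$$

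**Theorem 3.1 (Separation of the memory groups).** *Let Assumptions 1–3 hold.*

*First, with probability tending to one, $\hat q=q$ and $\hat s_j=s_j$ for all $j$.*

*Second, for each $j\le q$ there are a well-conditioned matrix $H_j$ and matrices $G_{jk}=O_p(\epsilon_k)$ such that, on this event,*
$$\tilde x_t^{(1:j)}=H_jx_t^{(1:j)}+\sum_{k>j}G_{jk}x_t^{(k)}+e_{j,t},\qquad \frac1T\sum_{t=1}^T\|e_{j,t}\|^2=O_p(n^{-1}).\tag{2}$$

*Third, for each $j<q$,*
$$\Big(\frac1T\sum_{t=1}^T\big\|\tilde x_t^{(1:j)}-H_jx_t^{(1:j)}\big\|^2\Big)^{1/2}=O_p(\rho_j).\tag{3}$$

*At any deterministic dates $t=t_T\le T$, also $\|e_{j,t}\|=O_p(n^{-1/2})$ and, for $j<q$, $\|\tilde x_t^{(1:j)}-H_jx_t^{(1:j)}\|=O_p(\rho_j)$.*

The proof is in Appendix B.2. For $j=q$ and $N/T\to0$, (2) is the first statement of AHT's theorem. Their second and third statements correspond to (3) with $\sigma_T(d^{(j+1)})$ in place of $\rho_j$. Since
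$$\rho_j\le3n^{-1/2}\sigma_T(d^{(j+1)}),$$
both are improved at every panel shape, as are the associated relative distortions. The next result shows that a sharper analysis of PCA could not give this gain.

**Proposition 3.2 (Exact error of unrotated PCA).** *Let Assumptions 1–3 hold, $j<q$ and $d^{(j)}\ge1/2$. Suppose $\liminf\|\Lambda^{(1:j)\top}\Lambda^{(j+1)}\|/N>0$. Then the first $r_j$ columns $\hat X^{(1:j)}$ of $\hat X$ satisfy*
$$\min_HT^{-1/2}\|\hat X^{(1:j)}-X^{(1:j)}H^\top\|_F=O_e\big(\sigma_T(d^{(j+1)})\big).$$

For lower bounds we use a loss that is free of normalizations. Let $X_J$ consist of some columns of $X$, and let $\check X=\check X(Y)$ be an estimator of the same dimensions. Put
$$\mathcal L(\check X,X_J)=\min_BT^{-1/2}\|X_J-\check XB\|_F.$$
As $H_j$ is well conditioned, (3) gives $\mathcal L(\tilde X^{(1:j)},X^{(1:j)})=O_p(\rho_j)$.

**Theorem 3.3 (Minimax lower bound).** *Fix any $d_1\ge\dots\ge d_s>-1/2$ and $j<q$. There are $c>0$ and, for all large $N$ and $T$, three Gaussian models with these memory parameters, $\psi_i=1$ and standard normal innovations, such that the following holds.*

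1. *Every sequence of these models satisfies Assumptions 1–3. If $N/T\to0$ and no $d_i$ equals $1/2$, it also satisfies Assumptions 1–5 of AHT.*
2. *Every estimator has $\mathcal L(\check X,X^{(1:j)})\ge c\rho_j$ with probability at least $1/3$ under one of the three models.*

Thus $\rho_j$ is the minimax rate under our assumptions and under those of AHT, even if the law of the factors is known. In the first case of (1), the three models have i.i.d. errors. In the other two cases, the least favorable errors contain a small but persistent component along the loadings.

### 3.2 Single groups

Isolating group $k\ge2$ also requires removing the more persistent groups. Put
$$\rho_k^\circ=N^{-1/2}+T^{-1/2}\,\frac{\sigma_T(d^{(1)})}{\sigma_T(d^{(1)}-d^{(k)}_+)}.$$

**Theorem 3.4 (Estimation of a single group).** *Let $2\le k\le q$.*

1. *Under Assumptions 1–3 and $T=O(N^2)$, there is a well-conditioned $H_*$ with $T^{-1/2}\|\tilde X^{(k)}-X^{(k)}H_*^\top\|_F=O_p(\rho_k^\circ)$.*
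2. *If $d^{(k)}\ge0$ or $N=O(T)$, Theorem 3.3 holds with $X^{(k)}$ and $\rho_k^\circ$ in place of $X^{(1:j)}$ and $\rho_j$.*

**Corollary 3.5 (Threshold for recovery).** *Let $T=O(N^2)$ and $k\ge2$. An estimator with $\mathcal L(\check X,X^{(k)})=o_p(\sigma_T(d^{(k)}))$ under every sequence of models satisfying Assumptions 1–3 with the given memory parameters exists if and only if*
$$d^{(k)}\le\tfrac12\qquad\text{or}\qquad d^{(1)}-d^{(k)}\le\tfrac12.$$

A wide memory gap helps to isolate the leading trend, but it can make a second trend unrecoverable. An undetectably small multiple of the first trend is then as large as the second.

## 4 The rates in the AHT design

AHT simulate three factors with memory $(1.25,0.75,0)$ and nonorthogonal loadings. The table evaluates our results at these parameters. Its entries are theoretical orders of the root mean squared error, not simulation results.

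| Target | Panel shape | Unrotated PCA | New estimator (minimax) |
|---|---|---|---|
| Factors 1 and 2 | any | $1$ | $N^{-1/2}+T^{-1/2}$ |
| Factor 1 | $N\ge T^{1/2}$ | $T^{1/4}$ | $T^{-1/4}$ |
| Factor 1 | $T^{1/5}\le N\le T^{1/2}$ | $T^{1/4}$ | $N^{-2/3}T^{1/12}$ |
| Factor 1 | $N\le T^{1/5}$ | $T^{1/4}$ | $N^{-1/2}+T^{-1/20}$ |
| Factor 2 | $N\ge T^{1/2}$ | not covered by AHT | $T^{1/4}/\sqrt{\log T}$ |
| Factor 3 | $N\ge T^{1/2}$ | not covered by AHT | $N^{-1/2}+T^{-1/2}$ |

For the leading trend, the PCA error diverges, whereas the new error vanishes at every panel shape. The second factor has size $T^{1/4}$ and lies exactly on the boundary of Corollary 3.5.

## 5 Conclusion

Principal components recover the factor space but generally leave the memory groups mixed. A rotation based on filtered second moments separates the cumulative groups at the minimax rate for all $N$ and $T$. It needs no prior knowledge of the number, sizes or memory of the groups.

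The gain relies on the independence of the factors. Our upper bound for single groups requires $T=O(N^2)$. Limiting distributions, finite-sample performance and the diminishing-signal regime of AHT are not studied here.

## Appendix A. Notation and definitions

**1. Toeplitz matrices.** For bounded functions on the unit circle with real Fourier coefficients, and the normalized $L^2$ norm,
$$\|\mathcal T(f)\|\le\|f\|_\infty,\qquad\|\mathcal T(f)\|_F^2\le T\|f\|_2^2,\qquad\mathcal T(f)^\top\mathcal T(f)\preceq\mathcal T(|f|^2).\tag{A.1}$$
For power series, $\mathcal T(f)\mathcal T(g)=\mathcal T(fg)$. In general,
$$\|\mathcal T(f)\mathcal T(g)-\mathcal T(fg)\|_F\le\|g\|_\infty\Big(\sum_m|m|\,c_m(f)^2\Big)^{1/2},\tag{A.2}$$
and the same bound holds for the product in reverse order.

To see this classical bound, let $P$ project $\ell^2(\mathbb Z)$ onto the coordinates $1,\dots,T$, and let $L_f$ be convolution with the coefficients of $f$. The difference in (A.2) is $-PL_f(I-P)L_gP$. Both $PL_f(I-P)$ and $(I-P)L_fP$ have squared Frobenius norm $\sum_m\min\{|m|,T\}c_m(f)^2$.

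**2. Fractional coefficients.** The coefficients of $(1-z)^d$ are $\pi_\ell(d)=\prod_{m=1}^\ell(1-(1+d)/m)$. Hence $|\pi_\ell(d)|\le C(1+\ell)^{-1-d}$, locally uniformly in $d$. For any fixed $L$,
$$\|\Delta^{-d}\|_F^2\le CT\sigma_T(d)^2,\qquad \sup_{-L/\log T\le d\le L}\|\Delta^d\|\le C_L.\tag{A.3}$$
For the second bound, use $\|\Delta^d\|\le\sum_{\ell<T}|\pi_\ell(d)|$. This sum is at most $2^{\lceil d\rceil}$ for $d\ge0$, and equals $\pi_{T-1}(d-1)\le CT^{-d}$ for $d<0$.

**3. Gaussian matrices.** The singular values of an $m_1\times m_2$ standard Gaussian matrix with $m_1\ge m_2$ lie within $\sqrt{m_2}+x$ of $\sqrt{m_1}$ with probability at least $1-2e^{-x^2/2}$ (Davidson and Szarek, 2001, Theorem II.13).

**4. Matrix orders.** In a product such as $XO_p(a)$, the symbol $O_p(a)$ is a random matrix of fixed dimensions with norm $O_p(a)$.

## Appendix B. Proofs and auxiliary results

The lemmas in Section B.3 do not depend on Sections B.1 and B.2. They define the filtered variances $\gamma_i(h)\asymp h^{2d_i}$ and the PCA error matrix $E$.

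### B.1 A two-scale expansion

**Proposition B.1.** *Fix $k\ge2$ and an integer $p\ge d^{(1)}_++1$. Suppose*
$$Z=X^{(1:k)}H_k^\top+\sum_{l>k}X^{(l)}G_{kl}^\top+EW_k,\tag{B.1}$$
*where $H_k$ is well conditioned, $G_{kl}=O_p(\epsilon_l)$ and $\|W_k\|\le1$. Put*
$$b_h=h^{d^{(k)}_+-d^{(k)}},\qquad\Theta(h)=\operatorname{diag}\big(\gamma_i(2h)/\gamma_i(h)\big)_{i\le r_k}.$$
*For any deterministic sequence of scales with $b_h^2\phi_k(h)\to0$,*
$$H_k^{-1}M_Z(h)H_k=\Theta(h)+O_p\big(b_h^2\phi_k(h)\big).$$

*Proof.* Write $\alpha=d^{(1)}_+$, $\beta=d^{(k)}_+$ and $a=\sqrt{h/T}$. Then $\phi_k(h)=ah^{\alpha-\beta}+\nu(h)h^{-2\beta}$, and $a\to0$. Let $D=\operatorname{diag}(h^{d_i})$ and $\Gamma(h)=\operatorname{diag}(\gamma_i(h))$, with $i\le r_k$. We have $\|D\|\le h^\alpha$ and $\|D^{-1}\|=b_hh^{-\beta}$.

By (B.1),
$$Z_0:=ZH_k^{-\top}=X^{(1:k)}+R,\qquad R=\sum_{l>k}X^{(l)}O_p(\epsilon_l)+EO_p(1).$$
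Let $h'\in\{h,2h\}$. By Lemma B.2, the vector $T^{-1}h^{-d_i}F_{h'}^\top F_{h'}x_i$ has expected squared norm at most $Ca^2$. Hence (B.6) and (B.9) give
$$T^{-1}D^{-1}X^{(1:k)\top}F_{h'}^\top F_{h'}R=O_p\Big(a+a\sum_{l>k}\epsilon_lh^{d^{(l)}}\Big)=O_p(ah^\beta).$$
Applying (B.6) also to $S_{X^{(1:k)}}(h')$, we obtain
$$S_{Z_0}(h')=\Gamma(h')+DA(h')D+S_R(h'),\qquad A(h')=O_p(ab_h).$$

For $l>k$ we have $\epsilon_l\le2$. Because $\epsilon_l$ is a minimum over all scales,
$$\epsilon_lh^{2d^{(l)}}\le h^{2d^{(l)}_+}\phi_l(h)=ah^{\alpha+d^{(l)}_+}+\nu(h)\le h^{2\beta}\phi_k(h).$$
Thus (B.6) and (B.8) yield
$$S_R(h')=O_p\Big(\nu(h)+\sum_{l>k}\epsilon_l^2h^{2d^{(l)}}\Big)=O_p\big(h^{2\beta}\phi_k(h)\big).$$

It follows that $D^{-1}S_{Z_0}(h)D^{-1}=D^{-1}\Gamma(h)D^{-1}+o_p(1)$, so its inverse $\Omega$ is $O_p(1)$. The matrix $\Theta=\Theta(h)$ is bounded, commutes with $D$, and satisfies $\Gamma(2h)=\Theta\Gamma(h)$. Therefore
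$$M_{Z_0}(h)-\Theta=D\{A(2h)-\Theta A(h)\}\Omega D^{-1}+\{S_R(2h)-\Theta S_R(h)\}D^{-1}\Omega D^{-1}.$$
The two terms are $O_p(b_h^2ah^{\alpha-\beta})$ and $O_p(b_h^2\phi_k(h))$. Finally, $M_{Z_0}(h)=H_k^{-1}M_Z(h)H_k$. ∎

### B.2 Proofs of the main results

#### Proof of Theorem 3.1

*Filter order and group sizes.* By Lemma B.4, $\Pr(\hat s=s)\to1$ and $\log(1+\hat\kappa_1)/(2\log T)\to(d_1-1/2)_+$ in probability. With probability tending to one, $p$ therefore takes one of at most two fixed values, each at least $d^{(1)}_++1$. We may treat it as fixed.

For deterministic $h=o(T)$, (B.6) shows that $T^{-1/2}F_hX\operatorname{diag}(h^{-d_i})$ is well conditioned. Lemma B.4 and Weyl's inequality give
$$\kappa_i(S_{\hat X}(h))^{1/2}=O_e(h^{d_i})+O_p(\nu(h)^{1/2}).$$
At $h=h_0$ the remainder is $O_p(h_0^{-1})=o_p(h_0^{d_i})$. Adjacent eigenvalue ratios are thus $O_p(1)$ within a group and grow like a power of $n$ between groups. This proves the first statement.

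At $h=\lceil\sqrt T\rceil$, the same display gives $1+\kappa_{r_j}(S_{\hat X}(h))=O_e(T^{d^{(j)}_+})$. Hence
$$\hat d^{(j)}=d^{(j)}_++O_p(1/\log T).$$

*Reduction to deterministic scales.* We use Le Cam's discretization device. The $\hat d^{(j)}$ lie on a grid of mesh $1/\log T$. Outside an event of arbitrarily small probability, they belong to a deterministic set of bounded cardinality on which $|\hat d^{(j)}-d^{(j)}_+|\le L/\log T$. By a union bound, it suffices to treat them as deterministic sequences with this property.

Then $\phi(h;\hat d^{(1)},\hat d^{(k)})/\phi_k(h)\in[e^{-2L},e^{2L}]$ for all $h\le T$. So $\hat h$ is deterministic, and $\phi_k(2^m\hat h)=O(\epsilon_k)\to0$ for each fixed $m$. In particular, $\hat h=o(T)$.

Moreover, $b_{2^m\hat h}=O(1)$. For $d^{(k)}\ge0$ this holds because $b_h=1$. For $d^{(k)}<0$ we have $\epsilon_k=\phi_k(1)$ and $\phi_k(h)\ge\min\{1,\sqrt h\,\epsilon_k\}$, so $\hat h$ is bounded.

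*The selected scale.* We prove (B.1) for $Z=\tilde X^{(1:k)}$ by downward induction. Lemma B.4 gives it for $k=q$. Assume it for some $k\ge2$, and put
$$\Theta_\infty=\operatorname{diag}(4^{d_i})_{i\le r_k},\qquad\lambda=4^{d^{(k-1)}}-4^{d^{(k)}}.$$
Since $b_h^2\le h$, Proposition B.1 applies at $h=\lceil\log n\rceil$. With Lemma B.2, it gives $H_k^{-1}\bar MH_k\to\Theta_\infty$ and $\hat\lambda\to\lambda$ in probability. For fixed $m$ it also gives
$$H_k^{-1}M_Z(2^m\hat h)H_k=\Theta(2^m\hat h)+O_p(\epsilon_k).$$
The spectral radius is invariant under similarity and uniformly continuous on bounded sets. The statistic in Step 3 therefore equals $\|\Theta(2^m\hat h)-\Theta_\infty\|+o_p(1)$.

Choose $m_0$ so that $\|\Theta(h)-\Theta_\infty\|\le\lambda/8$ for all $h\ge2^{m_0}$. With probability tending to one, the search stops at some $m\le m_0$, and the selected scale satisfies
$$\|\Theta(h)-\Theta_\infty\|\le\lambda/3,\qquad M_0:=H_k^{-1}M_Z(h)H_k=\Theta(h)+O_p(\epsilon_k).$$

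*Removal of group $k$.* Consider the circle of radius $\lambda/2$ about $4^{d^{(k)}}$. It has distance at least $\lambda/6$ from every diagonal entry of $\Theta(h)$. It encloses the entries of group $k$, and all others lie to its right. By the resolvent identity,
$$\Pi:=\frac1{2\pi\mathrm i}\oint(zI-M_0)^{-1}\,dz=\Pi_0+O_p(\epsilon_k),$$
where $\Pi_0$ projects onto the last $s_k$ coordinates.

With probability tending to one, $\Pi$ thus has rank $s_k$. Every eigenvalue of $M_0$ is within $o_p(1)$ of a diagonal entry of $\Theta(h)$, so the enclosed eigenvalues are the $s_k$ smallest. Hence $W_\perp$ spans the range of $H_k\Pi$, and $W^\top H_k\Pi=0$. This gives
$$W^\top H_k=[H_{k-1},\,G_{k-1,k}],\qquad G_{k-1,k}=O_p(\epsilon_k).\tag{B.2}$$
The $r_{k-1}$ singular values of $W^\top H_k$ lie between the extreme singular values of $H_k$. So $H_{k-1}$ is well conditioned. Setting $G_{k-1,l}=W^\top G_{kl}$ for $l>k$ and $W_{k-1}=W_kW$ completes the induction.

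*Conclusion.* Equation (B.1) and Lemma B.4 give (2) and the pointwise bound on $e_{j,t}$. By Lemma B.3, the average and pointwise errors are
$$O_p\Big(n^{-1/2}+\sum_{k>j}\epsilon_k\sigma_T(d^{(k)})\Big).$$
For $j<q$ this is $O_p(\rho_j)$, by Lemma B.5 and $\epsilon_{j+1}\ge T^{-1/2}$. ∎

#### Proof of Proposition 3.2

Let $V$ hold the first $r_j$ columns of $\hat V$, and put $\sigma=\sigma_T(d^{(j+1)})$. Write $Y=X^{(1:j)}\Lambda^{(1:j)\top}+U_1$. Lemma B.3 gives $\|U_1\|=O_p(\sqrt{NT}\sigma)$. The upper bound follows with $H=N^{-1/2}V^\top\Lambda^{(1:j)}$.

By (B.10) and Lemma B.3,
$$N^{-1/2}\|(I-VV^\top)\Lambda^{(1:j)}\|=O_p\big(\sigma/\sigma_T(d^{(j)})\big)=o_p(1).$$
Therefore
$$N^{-1}\Lambda^{(1:j)\top}\Lambda^{(j+1)}=N^{-1}\Lambda^{(1:j)\top}VV^\top\Lambda^{(j+1)}+o_p(1),$$
and $N^{-1/2}\|V^\top\Lambda^{(j+1)}\|$ is bounded away from zero in probability.

For every $H$, we can write $\hat X^{(1:j)}-X^{(1:j)}H^\top=XB+N^{-1/2}UV$, where block $j+1$ of $B$ is $N^{-1/2}\Lambda^{(j+1)\top}V$. With $\Upsilon$ from Lemma B.3, the norm of this matrix is at least
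$$\mathrm{sv}_s(X\Upsilon^{-1})\,\sqrt T\sigma\,N^{-1/2}\|V^\top\Lambda^{(j+1)}\|-O_p(\sqrt{T/n}).$$
This bound does not depend on $H$ and is of exact order $\sqrt T\sigma$. ∎

#### Proof of Theorem 3.3

We treat a general target $X_J$ with $r$ columns and fix an index $a\in J$. Let $\Pi$ project onto the orthogonal complement of the columns of $\check X$, so that $\sqrt T\mathcal L=\|\Pi X_J\|_F$.

Put $K_i=\operatorname{Cov}(x_i)=\Delta^{-d_i}(\Delta^{-d_i})^\top$. Let $\Lambda^\circ$ have bounded entries and $\Lambda^{\circ\top}\Lambda^\circ=NI_s$. For example, its columns can be constant on disjoint blocks of $\lfloor N/s\rfloor$ series. Let $U^\circ$ have i.i.d. standard normal entries.

*(a) The term $N^{-1/2}$.* The first model is $Y=X\Lambda^{\circ\top}+U^\circ$. Given $Y$, the vector $x_a$ is Gaussian with covariance $\Sigma=(K_a^{-1}+NI)^{-1}$.

By (A.3) and $d_a>-1/2$, we have $\operatorname{tr}K_a^{-1}\le CT$. So at least $T/2$ eigenvalues of $\Sigma$ are at least $1/(N+2C)$. By interlacing, $\Pi\Sigma\Pi$ has at least $T/2-r$ such eigenvalues. Conditionally on $Y$, $\|\Pi x_a\|^2$ therefore stochastically dominates $\chi^2_{\lfloor T/2\rfloor-r}/(N+2C)$. Hence $\mathcal L\ge cN^{-1/2}$ with probability tending to one, uniformly over estimators.

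*(b) A two-point bound.* We apply Le Cam's method (Tsybakov, 2009, Chapter 2) to a random target. Take $b\notin J$ and a positive sequence $\vartheta\to0$. Let $\zeta$ be a centered stationary Gaussian series, independent of $(X,U^\circ)$, with covariance matrix $\vartheta\mathcal T(g)$. We allow $g=0$, and we require
$$\Pr(\|\zeta\|^2\le CT/N)\to1.\tag{B.3}$$
With coordinate vectors $\iota_a,\iota_b$, define the models $P_\pm$ by
$$\Lambda_\pm=\Lambda^\circ(I\pm\vartheta\iota_a\iota_b^\top),\qquad u_t=u_t^\circ+\Lambda^\circ(\iota_b\mp\iota_a)\zeta_t.$$
In both models $Y=[w_1,\dots,w_s]\Lambda^{\circ\top}+U^\circ$, where
$$w_a=x_a\pm\vartheta x_b\mp\zeta,\qquad w_b=x_b+\zeta,\qquad w_i=x_i\ \text{ otherwise}.$$

The two laws of $(w_1,\dots,w_s,U^\circ)$ differ only in $\operatorname{Cov}(w_a,w_b)=\pm\vartheta(K_b-\mathcal T(g))$. Let $P_0$ be the law with this block set to zero. Since $\operatorname{Cov}(w_i)\succeq K_i$, the matrix $R=\operatorname{Cov}(w_a)^{-1/2}\operatorname{Cov}(w_a,w_b)\operatorname{Cov}(w_b)^{-1/2}$ satisfies
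$$\|R\|_F\le\mathcal D:=\vartheta\,\big\|\Delta^{d_a-d_b}-\Delta^{d_a}\mathcal T(g)(\Delta^{d_b})^\top\big\|_F.$$
Suppose $\mathcal D\le1/20$. Each of the two laws has Kullback–Leibler divergence $-\frac12\log\det(I-RR^\top)\le\mathcal D^2$ from $P_0$. By Pinsker's inequality, their total variation distance is at most $\sqrt2\,\mathcal D\le0.1$.

Let $Z_\pm$ have the columns $w_i$, $i\in J$, with $w_a$ replaced by $w_a\mp\vartheta w_b$. Put $\ell_\pm=\|\Pi Z_\pm\|_F$. These are functions of $(w_1,\dots,w_s,U^\circ)$. We have $\|\vartheta\Pi w_b\|\le(\ell_++\ell_-)/2$, and $I-\Pi$ has rank at most $r$. Thus
$$\mathrm{sv}_{r+1}([Z_+,\vartheta w_b])\le2\max\{\ell_+,\ell_-\}.$$

Define
$$\mu=\min\Big\{\vartheta\sigma_T(d_b),\ \min_{i\in J}\sigma_T(d_i)\Big\}.$$
By Lemma B.3, there is $c_1>0$ such that $\mathrm{sv}_{r+1}([X_J,\vartheta x_b])\ge c_1\sqrt T\mu$ with probability at least $0.95$. Under $P_+$, this matrix differs from $[Z_+,\vartheta w_b]$ by at most $3\|\zeta\|$ in norm.

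Suppose first that $\mu\ge LN^{-1/2}$. By (B.3), for a large constant $L$ we have $\|\zeta\|\le c_1\sqrt T\mu/16$ with probability tending to one. With $m=c_1\sqrt T\mu/4$, it follows that $P_+(\max\{\ell_+,\ell_-\}\ge m)\ge0.9$. The total variation bound gives
$$P_+(\ell_+\ge m)+P_-(\ell_-\ge m)\ge0.8.$$
Under $P_\pm$ we have $\sqrt T\mathcal L\ge\ell_\pm-2\|\zeta\|$. So $\mathcal L\ge c_1\mu/8$ with probability at least $1/3$ under one of the two models.

If $\mu<LN^{-1/2}$, use (a) instead. In either case, under one of the three models,
$$\Pr\big\{\mathcal L\ge c(N^{-1/2}+\mu)\big\}\ge1/3.\tag{B.4}$$

*(c) Independent errors.* Take
$$g=0,\qquad\vartheta=\frac{c_0}{\sqrt T\,\sigma_T(d_b-d_a)}.\tag{B.5}$$
By (A.3), $\mathcal D\le Cc_0\le1/20$ for small $c_0$. Choose $J=\{1,\dots,r_j\}$, $a=1$ and $b=r_j+1$. Then $\mu\asymp T^{-1/2}\sigma_T(d^{(j+1)})$, and (B.4) covers the first case of (1).

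*(d) Errors that conceal the mixing.* Keep $J$, $a$ and $b$. Suppose $\beta:=d_b>1/2$ and $N\le\sqrt T$, and put $\delta=d_a-d_b$. Let $h=h_*$ be the real number in (B.11), at which the two terms of $\phi_{j+1}$ agree. Set
$$\vartheta=c_0\nu(h)h^{-2\beta}=c_0T^{-1/2}h^{1/2+\delta}\asymp\epsilon_{j+1},\qquad g(z)=\min\{|1-z|^{-2\beta},h^{2\beta}\}.$$

As a function of frequency, $g$ is Lipschitz, and direct integration gives
$$\|g\|_1\le Ch^{2\beta-1},\qquad\|g\|_2^2+h^{-2}\|g'\|_2^2\le Ch^{4\beta-1}.$$
Cauchy–Schwarz with weights $1+m^2/h^2$ then yields $\sum_m|c_m(g)|\le Ch^{2\beta}$. Consequently
$$\operatorname{Var}\zeta_t\le C\nu(h)/h\le C/N,\qquad\sum_m|\operatorname{Cov}(\zeta_t,\zeta_{t-m})|\le C.$$
Both the mean and the variance of $\|\zeta\|^2$ are thus $O(T/N)$. Since $T/N\to\infty$, Chebyshev's inequality gives (B.3).

To bound $\mathcal D$, apply (A.2) twice, with $f=(1-z)^{d_a}$ and $f=(1-\bar z)^{d_b}$. The sums in (A.2) are finite because $d_a,d_b>0$. We obtain
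$$\big\|\Delta^{d_a}\mathcal T(g)(\Delta^{d_b})^\top-\mathcal T\big((1-z)^\delta|1-z|^{2\beta}g\big)\big\|_F\le Ch^{2\beta}.$$
The function $(1-z)^\delta(1-|1-z|^{2\beta}g)$ vanishes for $|1-z|\ge1/h$ and has modulus at most $h^{-\delta}$. By (A.1),
$$\mathcal D\le C\vartheta\big(T^{1/2}h^{-1/2-\delta}+h^{2\beta}\big)\le2Cc_0.$$
For small $c_0$, (B.4) holds with $\mu\asymp\epsilon_{j+1}\sigma_T(d^{(j+1)})$. This covers the other two cases of (1).

*(e) Admissibility of the models.* The conditions on the factors are immediate, and $\Lambda_\pm^\top\Lambda_\pm/N\to I$. The errors are stationary and Gaussian, so their fourth cumulants vanish. Their auto- and cross-covariances are uniformly absolutely summable, because $\Lambda^\circ$ has bounded entries. Also $\|\operatorname{Cov}(u_t)\|\le1+2N\operatorname{Var}\zeta_t\le C$.

By (B.3) and the Gaussian bound in Appendix A,
$$\|U\|\le\|U^\circ\|+\sqrt{2N}\|\zeta\|\le C\sqrt{N+T}$$
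with probability tending to one. Finally, projecting the columns of $U$ onto a hyperplane orthogonal to $\zeta$ leaves a $(T-1)\times N$ standard Gaussian matrix. If $N/T\to0$, the eigenvalues of $U^\top U/T$ therefore lie in $[1/2,C]$ with probability tending to one. This verifies both sets of assumptions. ∎

#### Proof of Theorem 3.4

*Upper bound.* Since $T=O(N^2)$, we have $T/n=O(\sqrt T)$ and $\epsilon_l\asymp T^{-1/2}$ for all $l$. Let $X_1=X^{(1:k-1)}$, and let $X_2$ hold groups $k,\dots,q$.

In round $k$, write $W_\perp^\top H_k=[B_0^\top,H_*]$. The last $s_k$ columns of $[W,W_\perp]^\top H_k$ are well conditioned, and their upper block vanishes by (B.2). So $H_*$ is well conditioned. By (B.1),
$$ZWH_{k-1}^{-\top}=X_1+R,\qquad R=X_2O_p(T^{-1/2})+EO_p(1),$$
$$\Xi:=ZW_\perp-(X_1+R)B_0=X^{(k)}H_*^\top+X_2O_p(T^{-1/2})+EO_p(1).$$
Put $\delta=\hat d^{(k)}$. Then $\tilde X^{(k)}=\Xi-(X_1+R)\tilde B$, where $\tilde B$ is the least-squares coefficient of $\Delta^\delta\Xi$ on $\Delta^\delta(X_1+R)$. As before, we may treat $\delta\ge0$ as deterministic, with $\delta=d^{(k)}_++O(1/\log T)$.

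The columns of $\Delta^\delta X$ are factors with memory $d_i-\delta$. Define
$$\Upsilon_1=\sqrt T\operatorname{diag}(\sigma_T(d_i-\delta))_{i\le r_{k-1}},\qquad Q=\Delta^\delta X_1\Upsilon_1^{-1}.$$
These memory parameters eventually stay in a compact subset of $(-1/2,\infty)$. By Lemma B.3, $Q$ is well conditioned and $\mathbb E\|Q\|_F^2\le C$. By (A.3), $\|\Delta^\delta\|\le C$, and each column of $\Delta^\delta X_2$ has a covariance matrix of bounded norm. Independence and Lemma B.4 give
$$Q^\top\Delta^\delta X_2=O_p(1),\qquad Q^\top\Delta^\delta E=O_p(1),\qquad\|\Delta^\delta X_2\|^2=O_p(T),$$
$$(\Delta^\delta X_2)^\top\Delta^\delta E=O_p(\sqrt T),\qquad\|\Delta^\delta E\|^2=O_p(\sqrt T).$$
As $\|\Upsilon_1^{-1}\|\le T^{-1/2}$, these bounds imply
$$\|\Delta^\delta R\Upsilon_1^{-1}\|=o_p(1),\qquad(Q+\Delta^\delta R\Upsilon_1^{-1})^\top\Delta^\delta\Xi=O_p(1).$$

The normal equations now give $\Upsilon_1\tilde B=O_p(1)$. Since $\sigma_T(d_i-\delta)\asymp\sigma_T(d_i-d^{(k)}_+)$, the error in the theorem is
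$$O_p\Big(n^{-1/2}+T^{-1/2}\sigma_T(d^{(k)})+T^{-1/2}\max_{i\le r_{k-1}}\frac{\sigma_T(d_i)}{\sigma_T(d_i-d^{(k)}_+)}\Big).$$
The function $\log\sigma_T$ is convex, so $d\mapsto\sigma_T(d)/\sigma_T(d-d^{(k)}_+)$ is nondecreasing. At $d=d^{(k)}$ this ratio is at least $c\,\sigma_T(d^{(k)})$. The display is therefore $O_p(\rho_k^\circ)$.

*Lower bound.* If $d^{(k)}<0$ and $N=O(T)$, then $\rho_k^\circ\asymp N^{-1/2}$, and part (a) of the preceding proof suffices.

If $d^{(k)}\ge0$, use (B.5) with $J$ equal to group $k$ and $b=1$. Then
$$\sigma_T(d_b)^2\le T^{2d_a}\sigma_T(d_b-d_a)^2,\qquad T^{2d_a-1}\le C\sigma_T(d_a)^2.$$
Hence $\vartheta\sigma_T(d_b)\le C\sigma_T(d_a)$, so $\mu\asymp\vartheta\sigma_T(d_b)$. Now (B.4) gives the claim. ∎

#### Proof of Corollary 3.5

If $d^{(k)}\le0$, then $\rho_k^\circ\to0$. Otherwise put $a=d^{(k)}$ and $b=d^{(1)}-a$. Up to a vanishing term,
$$\frac{\rho_k^\circ}{\sigma_T(a)}=\frac{\sigma_T(a+b)}{\sqrt T\,\sigma_T(a)\,\sigma_T(b)}.$$
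This ratio vanishes polynomially if $\min\{a,b\}<1/2$ and logarithmically if $\min\{a,b\}=1/2$. It is of order one if $\min\{a,b\}>1/2$. The two parts of Theorem 3.4 give the two directions. ∎

### B.3 Auxiliary lemmas

Lemmas B.2 and B.3 do not use the ordering of the $d_i$.

**Lemma B.2 (Filtered second moments).** *Let Assumption 1 hold, with all $d_i$ in a compact set $\mathcal K\subset(-1/2,p-1]$. There are numbers $\gamma_i(h)\in[ch^{2d_i},Ch^{2d_i}]$ such that, for $h\le T$,*
$$\mathbb E\big(T^{-1}x_i^\top F_h^\top F_hx_l-\gamma_i(h)1_{\{i=l\}}\big)^2\le C(h/T)\,h^{2d_i+2d_l}.\tag{B.6}$$
*The constants are uniform over $\mathcal K$. As $h\to\infty$, $\gamma_i(2h)/\gamma_i(h)\to4^{d_i}$. Moreover,*
$$\|F_h\|^2\le Ch,\qquad\|F_h\|_F^2\le CT,\qquad\sum_{h=1,2,4,\dots}h^{-1}F_h^\top F_h\preceq CI.\tag{B.7}$$

*Proof.* For $|z|\le1$ put $v=h|1-z|$, so that $|1-z^h|\le\min\{2,v\}$. Then $|f_h(z)|^2\le Ch\min\{v^2,v^{-2}\}$. With (A.1), this proves (B.7).

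Let $a_i(z)=f_h(z)\psi_i(z)(1-z)^{-d_i}=\sum_\ell a_{i,\ell}z^\ell$ and $A_i=\mathcal T(a_i)$. Then $F_hx_i=A_i\eta_i$. Since $\psi_i$ and $\psi_i'$ are bounded and $p\ge d_i+1$, the product rule gives
$$|a_i(z)|+h^{-1}|a_i'(z)|\le Ch^{1/2+d_i}\min\{1,v^{-1-d_i}\}.$$
By Parseval's identity and $d_i>-1/2$,
$$\sum_\ell(1+\ell^2/h^2)a_{i,\ell}^2\le Ch^{2d_i},\qquad\|A_i\|^2\le Ch^{1+2d_i},\qquad\|A_i\|_F^2\le CTh^{2d_i}.$$

Define $\gamma_i(h)=\tau_i^2\sum_\ell a_{i,\ell}^2$. A change of variables gives
$$\frac{\gamma_i(h)}{h^{2d_i}}=\frac{\tau_i^2}{2\pi}\int_{-\pi h}^{\pi h}\frac{|1-e^{\mathrm i\omega}|^{2p+2}\,|\psi_i(e^{\mathrm i\omega/h})|^2}{|h(1-e^{\mathrm i\omega/h})|^{2+2d_i}}\,d\omega.$$
On this range, $2|\omega|/\pi\le|h(1-e^{\mathrm i\omega/h})|\le|\omega|$. As $\psi_i(1)\ne0$, restricting the integral to a small fixed neighborhood of zero gives the uniform lower bound. By dominated convergence, the integral has a finite positive limit as $h\to\infty$. This gives the limit $4^{d_i}$.

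For $i=l$, the bias in (B.6) is at most $\tau_i^2T^{-1}\sum_\ell\ell a_{i,\ell}^2\le C(h/T)h^{2d_i}$ in absolute value. For $i\ne l$ it is zero.

For the variance, we use that $\operatorname{Var}(\eta_i^\top Q\eta_l)\le C\|Q\|_F^2$ for every nonrandom $Q$. For $i\ne l$ this follows from independence. For $i=l$, the products of covariances contribute at most $2\tau_i^4\|Q\|_F^2$. The cumulant term equals
$$\int_{[-\pi,\pi]^3}\hat Q(\omega_1,\omega_2)\,\hat Q(\omega_3,-\omega_1-\omega_2-\omega_3)\,k_4(\omega)\,d\omega,$$
where $\hat Q(\omega,\omega')=\sum_{t,t'}Q_{tt'}e^{\mathrm i(t\omega+t'\omega')}$ and $k_4$ is the bounded cumulant spectral density. Cauchy–Schwarz and Parseval bound it by $C\|Q\|_F^2$.

Taking $Q=A_i^\top A_l/T$, for which $\|Q\|_F\le\|A_i\|\|A_l\|_F/T$, proves (B.6). ∎

**Lemma B.3 (Second moments in levels).** *Under Assumption 1, $\mathbb Ex_{i,t}^2\le C\sigma_t(d_i)^2$. With $\Upsilon=\sqrt T\operatorname{diag}(\sigma_T(d_i))$, the matrix $X\Upsilon^{-1}$ is well conditioned. Both statements are uniform over $d_i$ in compact subsets of $(-1/2,\infty)$.*

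*Proof.* By Young's inequality, the first $t$ coefficients of $\psi_i(z)(1-z)^{-d_i}$ have Euclidean norm at most $C\sigma_t(d_i)$. This gives the moment bound and $\|X\Upsilon^{-1}\|=O_p(1)$.

For the lower bound, fix $p$ large enough for Lemma B.2. By (B.6) and Chebyshev's inequality, the relation $S_X(h)\succeq c\operatorname{diag}(h^{2d_i})$ fails with probability at most $Ch/T$. It therefore holds for all dyadic $h\le T/L$ with probability at least $1-2C/L$. Summing over these $h$ and using (B.7), on that event
$$CT^{-1}X^\top X\succeq\sum_hh^{-1}S_X(h)\succeq c\operatorname{diag}\Big(\sum_hh^{2d_i-1}\Big)\succeq c_L\operatorname{diag}\big(\sigma_T(d_i)^2\big).$$
The last step splits the sum defining $\sigma_T^2$ into dyadic blocks. The boundedly many blocks beyond $T/L$ are each within a constant factor of the last block retained. Since $L$ is arbitrary, the claim follows. ∎

**Lemma B.4 (Principal components).** *Under Assumptions 1–3, $\Pr(\hat s=s)\to1$ and $\hat\kappa_1=O_e(\sigma_T(d_1)^2)$. Further, $\hat X=XH_q^\top+E$, where $H_q$ is well conditioned and $E=N^{-1/2}U\hat V$. Each deterministically chosen row of $E$ is $O_p(n^{-1/2})$. For deterministic $h\le T$,*
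$$\|E\|_F^2=O_p(T/n),\qquad T^{-1}\|F_hE\|_F^2=O_p(\nu(h)).\tag{B.8}$$
*If $\xi\in\mathbb R^T$ is a function of one innovation process, then*
$$\|\xi^\top E\|^2=O_p(\mathbb E\|\xi\|^2).\tag{B.9}$$

*Proof.* Weyl's inequality and Lemma B.3 give $\hat\kappa_i^{1/2}=O_e(\sigma_T(d_i))+O_p(n^{-1/2})$ for $i\le s$, and $\hat\kappa_{s+1}=O_p(n^{-1})$. This proves the first two claims.

Suppose $Y=X_1\Lambda_1^\top+U_1$, where $X_1$ has $r$ columns, and let $V$ hold the $r$ leading right singular vectors of $Y$. Then $\|Y(I-VV^\top)\|=\mathrm{sv}_{r+1}(Y)\le\|U_1\|$, so
$$\|(I-VV^\top)\Lambda_1\|\le2\|U_1\|/\mathrm{sv}_r(X_1).\tag{B.10}$$
Taking $X_1=X$ gives $N^{-1/2}\|(I-\hat V\hat V^\top)\Lambda\|=O_p(n^{-1/2})$. Hence $H_q=N^{-1/2}\hat V^\top\Lambda$ satisfies $H_q^\top H_q=\Lambda^\top\Lambda/N+o_p(1)$.

Let $P_\Lambda$ project onto the span of $\Lambda$. As $P_\Lambda$ and $\hat V\hat V^\top$ have equal rank,
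$$\|(I-P_\Lambda)\hat V\|=\|(I-\hat V\hat V^\top)P_\Lambda\|=O_p(n^{-1/2}).$$
Assumption 3 gives $\|P_\Lambda u_t\|=O_p(1)$ and $\|u_t\|=O_p(\sqrt N)$. Thus $N^{-1/2}\|\hat V^\top u_t\|=O_p(n^{-1/2})$.

Next, $\|E\|_F^2\le s\|U\|^2/N=O_p(T/n)$. By (B.7), this implies $\|F_hE\|_F^2=O_p(Th/n)$. Also $\|F_hE\|_F^2\le\|F_hU\|_F^2/N$, whose mean is at most $C\|F_h\|_F^2\le CT$. The two bounds give (B.8).

Finally, $\|\xi^\top E\|^2\le\|\xi^\top U\|^2/N$. By independence, the right side has mean at most $C\,\mathbb E\|\xi\|^2$. ∎

**Lemma B.5 (Evaluation of the rate).** *Formula (1) holds, and $\epsilon_k\sigma_T(d^{(k)})\le C\rho_j$ for all $k>j$.*

*Proof.* Let $d=d^{(j+1)}$. We always have
$$T^{-1/2}\le\epsilon_{j+1}\le\phi_{j+1}(1)\le2T^{-1/2}+N^{-1}.$$
This gives the first case of (1), unless $d=1/2$ and $N<\log T$. In that case, $\epsilon_{j+1}\le\phi_{j+1}(\lceil T^c\rceil)\le CT^{-c}$ for small $c>0$, so $\epsilon_{j+1}\sigma_T(d)=o(N^{-1/2})$.

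Now let $d>1/2$ and $N\le\sqrt T$. The first term of $\phi_{j+1}$ increases in $h$, and the second decreases. They agree when $\max\{h^{\bar d+1/2},Nh^{\bar d-1/2}\}=\sqrt T$, that is, at
$$h_*=\min\big\{T^{1/(2\bar d+1)},\,(T/N^2)^{1/(2\bar d-1)}\big\}\in[1,T^{1/3}].\tag{B.11}$$
Rounding changes each term by a bounded factor, so $\epsilon_{j+1}\asymp\nu(h_*)h_*^{-2d}$. Moreover, $h_*\le N$ if and only if $N\ge T^{1/(2\bar d+1)}$. This gives the other two cases.

For the second claim, suppose first that $d^{(k)}\le1/2$. By (1),
$$\epsilon_k\sigma_T(d^{(k)})\le C\big(N^{-1/2}+T^{-1/2}\sigma_T(d^{(k)})\big)\le C\rho_j.$$
If $d^{(k)}>1/2$, put $\delta=d-d^{(k)}\ge0$. By the above, some integer $h\le T^{1/3}$ has $\phi_{j+1}(h)\le C\epsilon_{j+1}$. Then
$$\epsilon_k\le\phi_k(h)\le h^{2\delta}\phi_{j+1}(h)\le CT^\delta\epsilon_{j+1},$$
while $\sigma_T(d^{(k)})\asymp T^{-\delta}\sigma_T(d)$. ∎
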